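# Square the Correlation: A Short Proof of Domain Generalization by Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A domain-generalization learner sees datasets from a few random domains and must predict well on new ones. Garg, Kalai, Ligett and Wu showed that, under a feature selection assumption, logarithmically many domains suffice for any target accuracy. We give a short proof for the same algorithm under the same assumption. Squared correlation is determined by two least-squares errors, and each moves by at most the total variation distance when the distribution changes. This replaces the three-case analysis in the original proof. We also identify a logarithmic correction that the original sample bound needs for classes of superpolynomial VC dimension.

## 1 Introduction

A feature can look informative for purely local reasons. In one hospital a ward number may predict a diagnosis almost perfectly, while in the next it means nothing. A natural remedy is to collect records from several hospitals and keep only the features that correlate with the diagnosis in all of them.

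Garg, Kalai, Ligett and Wu (2020), henceforth GKLW, analyze this procedure under the name FUD. They prove theorems in three settings: Massart noise, decision trees, and feature selection. We take the third as their main theorem. It has by far the longest proof, it underlies their experiments, and it alone needs a number of domains independent of the accuracy. For $n$ features, VC dimension $v$ and correlation threshold $\beta$, it gives error $\epsilon$ with probability $1-\delta$ from $d$ datasets of size $m$, where

$$
d=O\Big(\log\frac n\delta\Big),\qquad m=O\Big(\frac v\epsilon+\frac{\log(n/\delta)}{\beta^4\epsilon^2}\Big).\tag{1}
$$

The difficulty is that a feature may be nearly constant in a domain, so the denominator of its correlation coefficient may be nearly zero. GKLW handle this in an appendix. They split into three cases according to the frequency of the feature, and perturb products of square roots factor by factor. Four further Chernoff bounds handle class imbalance.

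Our proof never divides by the variance of a feature. FUD ignores the sign of a correlation $r$, so only $r^2$ matters, and $\operatorname{Var}(y)(1-r^2)$ is the smallest mean squared error in predicting the label $y$ from the feature. A minimum of expectations of bounded functions is stable however rare the feature is. One application of Hoeffding's inequality then controls both the correlations and the class imbalance. The only other ingredient, as in GKLW, is the classical VC bound.

One point about (1) needs care. Our bound has a factor $\kappa=1+(\ln\min\{v,1/\epsilon\})/d$ on the term $v/\epsilon$. This gives (1) for every fixed class. It also gives (1) uniformly over classes whenever $v$ or $1/\epsilon$ is bounded by a fixed polynomial in $n/\delta$. With absolute constants and no such restriction, (1) is false for FUD (Appendix A). Our proof gives that unrestricted form too, once the last step of FUD uses an optimal PAC learner.

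For completeness, Sections 4 and 5 give brief proofs of the other two theorems, following the ideas of GKLW. The new proof is in Section 6 and does not depend on them.

## 2 Related Work

Learning from randomly drawn domains goes back at least to Blanchard, Lee and Scott (2011). Dwork, Hu and Shao (2025) characterize the number of domains needed to do well on almost every domain, and Dwork, Ghasemi and Hu (2026) consider adversarially chosen domains. Their guarantees are of a different kind from the one studied here. We know of no earlier proof of the feature selection theorem other than the original. We keep its outline, which is to recover the robust features and then apply a VC bound, and its union bound over idiosyncratic features.

Both ingredients of our lemma are known. The identity between squared correlation and explained variance is classical, and Klusowski and Tian (2020) use it for variable screening with decision stumps. The continuity of a minimum expected loss in total variation appears, for example, in Xu and Raginsky (2020). Our contribution is to combine them in place of GKLW's correlation lemma.

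There is also a literature on the logarithmic gap between consistent and optimal PAC learners. Hanneke (2016) removed the logarithm by majority voting, and Rawal and Zhivotovskiy (2026) showed that three voters suffice. Auer and Ortner (2007) and Bousquet, Hanneke, Moran and Zhivotovskiy (2020) prove lower bounds for consistent and proper learners, respectively. Appendix A adapts the coupon-collector argument behind those bounds.

## 3 Definitions

Write $[n]=\{1,\dots,n\}$. Let $x[k]$ be coordinate $k$ of $x$, and $x[R]$ the restriction of $x$ to $R\subseteq[n]$. The total variation distance is $\mathrm{TV}(P,Q)=\max_A\,(P(A)-Q(A))$. It bounds $|\mathbb E_Pg-\mathbb E_Qg|$ for every $g$ with values in $[0,1]$. Correlation means Pearson correlation, taken to be $0$ if either variable is constant.

### 3.1 Learning from several domains

Let $\rho$ be a distribution on triples $(x,y,z)$ of an example, a label in $\{0,1\}$, and a domain. Hidden domains $z^1,\dots,z^d$ are drawn independently from the marginal of $z$. Given these, the datasets $T^1,\dots,T^d$ are independent, and $T^i$ consists of $m$ iid pairs $(x^i_j,y^i_j)$ from $\rho$ conditioned on $z=z^i$. The learner sees $T=\langle T^1,\dots,T^d\rangle$. The error of a classifier is $\operatorname{err}_\rho(h)=\Pr_\rho[h(x)\ne y]$.

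A polynomial-time learner is an *efficient domain-generalization learner* for a class $\mathcal C$ if polynomially large $d$ and $m$ suffice to come within $\epsilon$ of the best error in $\mathcal C$ with probability $1-\delta$. It is *dataset-efficient* if $d$ can be chosen independently of $\epsilon$. Surplus datasets are discarded.

### 3.2 Standard facts

*Hoeffding (1963).* In $m$ iid trials, the frequency of an event exceeds its probability by more than $\tau$ with probability at most $e^{-2m\tau^2}$.

*VC bound (Blumer, Ehrenfeucht, Haussler and Warmuth, 1989).* Let $\mathcal C$ have VC dimension at most $v$, and let $\epsilon,\delta\in(0,1/2)$. Given $O\big((v\ln(1/\epsilon)+\ln(1/\delta))/\epsilon\big)$ iid examples labeled by a member of $\mathcal C$, with probability at least $1-\delta$ every consistent member has error at most $\epsilon$.

*Optimal learner (Hanneke, 2016).* In the same setting, a certain majority vote of members of $\mathcal C$ has error at most $\epsilon$ with probability at least $1-\delta$, given $O\big((v+\ln(1/\delta))/\epsilon\big)$ examples. We use this only for the last sentence of Theorem 3.

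## 4 Massart Noise Across Domains

**Assumption $\mathcal P_{\mathrm{MDM}}$.** For some $c\in\mathcal C$ we have $\Pr[y\ne c(x)\mid x,z]=\eta(z)\le\eta_b$, where $\eta_b<1/2$ is known.

The class $\mathcal C$ is *CN learnable* (Angluin and Laird, 1988) if some algorithm $\mathcal L$ has the following property. Under any distribution on $x$ and any constant noise rate at most $\eta_b$, it finds $h$ with $\Pr[h(x)\ne c(x)]\le\epsilon$, with probability at least $1-\delta$. Its running time $f(1/\epsilon,1/\delta)$ is polynomial in these arguments and in $1/(1-2\eta_b)$.

**Theorem 1 (GKLW).** *Every CN learnable class has an efficient domain-generalization learner under $\mathcal P_{\mathrm{MDM}}$.*

The proof is GKLW's reduction, written as a coupling.

*Proof.* Take $d=f(1/\epsilon,2/\delta)$, $\gamma=\delta/(4d)$ and $m>f(1/\gamma,1/\gamma)$. Run $\mathcal L$ with both parameters equal to $\gamma$ on all but the first example of $T^i$, obtaining $h_i$. Then $\Pr[h_i(x^i_1)\ne c(x^i_1)]\le2\gamma$. Except with probability $\delta/2$, the sample $(x^i_1,h_i(x^i_1))_{i\le d}$ therefore equals the noiseless iid sample $(x^i_1,c(x^i_1))_{i\le d}$. Since $\mathcal L$ fails on the latter with probability at most $\delta/2$, it fails on the former with probability at most $\delta$. On success, its output satisfies $\operatorname{err}_\rho(h)\le\operatorname{err}_\rho(c)+\epsilon$. ∎

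## 5 Decision Trees from Multiple Datasets

**Assumption $\mathcal P_{DT}(s,n)$.** A decision tree on $\{0,1\}^n$ with at most $s$ leaves labels the examples, and the domain of an example is its leaf.

GKLW's algorithm computes the smallest subcube $c_i$ containing each positively labeled dataset $T^i$. It predicts $1$ exactly on the union of these subcubes.

**Theorem 2 (GKLW).** *This algorithm is an efficient domain-generalization learner under $\mathcal P_{DT}(s,n)$.*

*Proof.* Let $d\ge\frac2\epsilon\ln(2^{s+1}/\delta)$ and $m\ge\frac2\epsilon\ln(2s3^n/\delta)$. Leaves are subcubes, so each $c_i$ lies in a positive leaf and there are no false positives.

A fixed set of mass above $\epsilon/2$ is missed by $t$ iid draws with probability at most $e^{-\epsilon t/2}$. Apply this to the at most $2^s$ sets of leaves. Except with probability $\delta/2$, the unseen leaves have total mass at most $\epsilon/2$. Now condition on the domains, fix one dataset for each seen positive leaf, and apply it to the complements of the $3^n$ subcubes. Except with probability $\delta/2$, each of these $c_i$ misses at most an $\epsilon/2$ fraction of its leaf's mass. The error is then at most $\epsilon$. ∎

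## 6 Feature Selection Across Domains

Let $x\in\{0,1\}^n$. Write $\rho_k$ for the correlation of $x[k]$ with $y$ under $\rho$, $\rho^z_k$ for their correlation in domain $z$, and $\hat\rho^{\,i}_k$ for their empirical correlation on $T^i$. GKLW's algorithm **FUD** is as follows.

1. Receive $\mathcal C$, $\beta$, $\epsilon$ and $T$.
2. If one label has overall frequency below $\epsilon/2$, return the constant classifier with the other label.
3. Compute every $\hat\rho^{\,i}_k$.
4. Set $R=\{k:\min_i|\hat\rho^{\,i}_k|\ge\beta\}$.
5. Return $x\mapsto c(x[R])$ for any $c\in\mathcal C$ that makes this consistent with $T$. Fail if there is none.

As is implicit in GKLW, the search in Step 5 counts as one oracle call. The other steps take polynomial time.

**Assumption $FS(\mathcal C,\beta)$.** There is a set $R^*\subseteq[n]$ of robust features with these properties.

- *Noiselessness:* $y=c(x[R^*])$ almost surely, for some $c\in\mathcal C$.
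- *Independence:* $x[R^*]$ is independent of $z$.
- *Correlation:* $|\rho_k|>1.1\beta$ for each $k\in R^*$.
- *Idiosyncrasy:* $\Pr_z[\,|\rho^z_k|<0.9\beta\,]>0.1$ for each $k\notin R^*$.

**Theorem 3.** *There is an absolute constant $K$ for which the following holds. Let $\mathcal C$ have VC dimension at most $v$, where $v\ge1$. Let $\beta>0$, $\rho\in FS(\mathcal C,\beta)$ and $\epsilon,\delta\in(0,1/2)$. If*

$$
d=\Big\lceil10\ln\frac{3n}\delta\Big\rceil,\qquad m\ge K\Big(\frac{\kappa v}\epsilon+\frac d{\beta^4\epsilon^2}\Big),\qquad\text{where }\ \kappa=1+\frac{\ln\min\{v,1/\epsilon\}}d,
$$

*then $\Pr_T[\operatorname{err}_\rho(\mathrm{FUD}_T)\le\epsilon]\ge1-\delta$. In particular, FUD is dataset-efficient. If Step 5 instead runs the optimal learner on the pairs $(x[R],y)$, the same holds with $\kappa=1$.*

The idea is to estimate each joint law of a feature and the label in total variation. Lemma 4 below turns this into an estimate of squared correlation.

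*Proof.* We may assume $\beta<1$, since otherwise $R^*$ is empty, $y$ is constant, and Step 2 returns that constant.

By noiselessness and independence, $(x[R^*],y)$ is independent of $z$. Hence $p=\Pr[y=1]$ and the correlations of robust features are the same in all domains, and the $dm$ training pairs $(x[R^*],y)$ are iid.

Put $\tau=\beta^2\epsilon/100$ and take $K\ge10^4$, so that $m\tau^2\ge d$. Each of the following events fails with probability at most $\delta/3$.

**$E_1$:** *For all $i$ and $k$, the empirical law of $(x[k],y)$ on $T^i$ is within total variation $\tau$ of its law in domain $z^i$.* Condition on the domains and apply Hoeffding's inequality to the 16 subsets of $\{0,1\}^2$. Since $d\ge18$, the failure probability is at most $16nd\,e^{-2d}\le ne^{-d}\le\delta/3$.

**$E_2$:** *Each $k\notin R^*$ has $|\rho^{z^i}_k|<0.9\beta$ for some $i$.* By idiosyncrasy, the failure probability is at most $n\,0.9^d\le ne^{-d/10}\le\delta/3$.

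**$E_3$:** *Every $c\in\mathcal C$ consistent with the $dm$ pairs $(x[R^*],y)$ has error at most $\epsilon$.* From $\ln\frac1{v\epsilon}\le\frac1{v\epsilon}$ we get $v\ln\frac1\epsilon\le v\ln\min\{v,\frac1\epsilon\}+\frac1\epsilon$. Thus $dm\ge K(v\ln\frac1\epsilon+\ln\frac3\delta)/\epsilon$, and the VC bound applies when $K$ is large enough.

Suppose all three events hold. By $E_1$, the overall frequency of positive labels is within $\tau$ of $p$. If FUD stops at Step 2, its error is therefore at most $\epsilon/2+\tau\le\epsilon$. Otherwise $\min\{p,1-p\}\ge\epsilon/2-\tau\ge\epsilon/4$, so $\operatorname{Var}(y)\ge\epsilon/8$ in every domain. Lemma 4 then gives, for all $i$ and $k$,

$$
\big|(\hat\rho^{\,i}_k)^2-(\rho^{z^i}_k)^2\big|\le\frac{2\tau}{\epsilon/8}=0.16\,\beta^2 .
$$

A robust feature has $(\hat\rho^{\,i}_k)^2>(1.21-0.16)\beta^2>\beta^2$ for every $i$. By $E_2$, any other feature has $(\hat\rho^{\,i}_k)^2<(0.81+0.16)\beta^2<\beta^2$ for some $i$. Hence $R=R^*$. Step 5 finds a classifier by noiselessness, and its error is at most $\epsilon$ by $E_3$.

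For the last claim, let $E_3$ be the event that the optimal learner succeeds on the same $dm$ pairs. This requires only $dm\ge K(v+\ln\frac3\delta)/\epsilon$, which holds with $\kappa=1$. ∎

It remains to prove that squared correlation is stable.

**Lemma 4.** *Let $P$ and $Q$ be laws of a pair $(u,y)\in\{0,1\}^2$, with correlations $r_P$ and $r_Q$. Then*

$$
\operatorname{Var}_P(y)\,\big|r_P^2-r_Q^2\big|\le2\,\mathrm{TV}(P,Q).
$$

*Proof.* Consider the smallest mean squared errors in predicting $y$ without and with $u$:

$$
V_P=\min_{t\in[0,1]}\mathbb E_P(y-t)^2=\operatorname{Var}_P(y),\qquad W_P=\min_{f:\{0,1\}\to[0,1]}\mathbb E_P\big(y-f(u)\big)^2 .
$$

The best predictor $\mathbb E_P[y\mid u]$ takes values in $[0,1]$ and, like every function of one bit, is affine in $u$. So $W_P=\min_{a\in\mathbb R}\operatorname{Var}_P(y-au)=V_P(1-r_P^2)$, which is also valid if $u$ or $y$ is constant. The same holds for $Q$, and hence

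$$
V_P\,(r_P^2-r_Q^2)=(W_Q-W_P)+(V_P-V_Q)(1-r_Q^2).
$$

All the squared losses lie in $[0,1]$. Replacing $P$ by $Q$ thus moves each expected loss, and so each minimum, by at most $\mathrm{TV}(P,Q)$. Both terms on the right are therefore at most $\mathrm{TV}(P,Q)$ in absolute value. ∎

## 7 Conclusions and Open Directions

Once the correlation test in FUD is read as a comparison of two prediction errors, its analysis needs no separate treatment of rare features. The proof of Lemma 4 uses the binary feature only to identify $1-W_P/V_P$ with $r_P^2$. This suggests selecting features with larger alphabets by their explained variance. It would be interesting to see how that rule compares with correlation on real multi-domain data.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning* 2, 1988.
- P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning* 66, 2007.
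- G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM* 36, 1989.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- C. Dwork, A. Ghasemi and L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.
- C. Dwork, L. Hu and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.
- V. K. Garg, A. Kalai, K. Ligett and Z. S. Wu. Learn to expect the unexpected: Probably approximately correct domain generalization. arXiv:2002.05660, 2020; *AISTATS*, 2021. Our comparisons refer to the arXiv version.
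- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- J. M. Klusowski and P. M. Tian. Nonparametric variable screening with optimal decision stumps. arXiv:2011.02683, 2020.
- D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
- A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868, 2020.

## Appendix A: Showing that the sample bound needs a correction

GKLW apply a sample bound of order $(v/\epsilon)\log(1/\delta)$ to an arbitrary consistent classifier, omitting the factor $\log(1/\epsilon)$ in the VC bound. We show that this omission affects the statement as well as the proof. Nothing above depends on this appendix.

**Proposition 5.** *For $\beta=\delta=1/4$, no choice of absolute constants makes (1) sufficient for FUD over all classes, whichever consistent classifier Step 5 selects.*

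*Proof.* Let $n$ be large and even. Put $v=2^{n/2}$, $\epsilon=1/(8v)$ and $U=\{0,1\}^n\setminus\{1^n\}$. For $S\subset U$ of size $v$, let $c_S$ be the indicator of $S\cup\{1^n\}$. These functions form a class $\mathcal C$ of VC dimension at most $v$.

Let $\rho_S$ have a single domain and labels $c_S(x)$. With probability $1/2$ the example is $1^n$, and otherwise it is uniform on the $M=2^n-1-v$ points of $U\setminus S$. For every $k$ we have $q_k:=\Pr[x[k]=1\mid y=0]\le2^{n-1}/M\le2/3$. Thus $\operatorname{Cov}(x[k],y)=(1-q_k)/4\ge1/12$, and the correlation is at least $1/3>1.1\beta$. So $\rho_S\in FS(\mathcal C,\beta)$ with $R^*=[n]$.

Under (1), the total sample size is $N=dm=O(2^n\ln^2n)$. The number of unseen points of $U\setminus S$ has mean

$$
\mu=M\Big(1-\frac1{2M}\Big)^N\ge2^ne^{-O(\ln^2n)}.
$$

Its variance is at most $\mu$, because the events that two given points are unseen are negatively correlated. By Chebyshev's inequality, the set $B$ of all unseen points of $U$ has size at least $\mu/2$, except with probability $4/\mu$.

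Now choose $S$ uniformly at random. Given the sample, $S$ is uniform among the $v$-subsets of $B$. Members of $\mathcal C$ take all $n$ bits as input, so FUD either fails, returns a constant (with error $1/2$), or returns some $c_{S'}$. The error of $c_{S'}$ is $|S'\setminus S|/(2M)$, and since $M\le v^2$, this is at most $\epsilon$ only if $|S\cap S'|\ge v/2$. Given the sample, $\mathbb E|S\cap S'|\le v^2/|B|$, so Markov's inequality bounds the probability of that event by $2v/|B|$.

The success probability, averaged over $S$, is therefore at most $(4+4v)/\mu$, which tends to $0$. For large $n$, some $\rho_S$ violates the guarantee. ∎
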